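\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\Large Sharp conditions for a minimum under simultaneous degeneration\\[2pt] of the Weierstrass and Legendre conditions,\\[4pt] and the limits of Weierstrass type variations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study an extremal of a smooth variational problem along which the Weierstrass and Legendre conditions degenerate at one point for the same vector. For twice differentiable strong minimizers, Mardanov, Melikov and Malik obtained in this situation an inequality $\kappa+\frac12r\ge0$, where $\kappa$ is explicit and $r\ge0$ is the right derivative of the Legendre form. We prove that $\kappa\ge0$. For a simple degeneration at the initial point and a superlinear integrand, we show that $\kappa>0$ suffices for a strong minimum on a short arc, and we determine what restricted classes of variations can prove. Splines with $m+1$ pieces of degree $d$ give exactly the coefficient $1/(2mH_d)$ in place of $\frac12$, where $H_d$ is the harmonic number. No semialgebraic or globally subanalytic family of variations gives the coefficient $0$; an o-minimal structure contains a family that does if and only if it contains the exponential function. If moreover the problem is scalar, its quartic term is nonzero and $\kappa<0$, we compute the leading term of the possible decrease of the functional on short arcs. It is exponentially small in $r/|\kappa|$. Finally, our necessary conditions need only a $\frac12$-H\"older derivative of the minimizer, and in scalar problems any exponent above $\frac13$. Polynomial counterexamples show that $\frac13$ is the scalar threshold and that $\frac12$ is the best exponent valid in all dimensions.

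\medskip
\textbf{Keywords:} calculus of variations, strong local minimum, degeneration at a point, Weierstrass type variation, sharp constant, o-minimal structure

\section{Introduction and problem statement}

The object of this paper is the problem
\begin{equation}\label{prob}
J(x(\cdot))=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\to\min,\qquad x(t_0)=x^0,\quad x(t_1)=x^1,
\end{equation}
with an integrand $L\in C^\infty(\R\times\R^n\times\R^n)$. Admissible functions are the continuous, piecewise $C^1$ functions with the given boundary values. An admissible $\bar x$ is an extremal if it satisfies the Euler equation between its angular points. It is a strong local minimum if $J(x)\ge J(\bar x)$ for all admissible $x$ close to $\bar x$ in the uniform norm $\|\cdot\|$.

We examine $\bar x$ near one point of $[t_0,t_1)$, which we place at $t=0$. Values and derivatives at $0$ are taken from the right, and a bar denotes evaluation along $\bar x$. Put
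\begin{gather*}
E(t,u)=L(t,\bar x(t),\dot{\bar x}(t)+u)-\bar L(t)-\bar L_{\dot x}^T(t)u,\qquad W(u)=E(0,u),\\
\Delta\bar L_z(t,u)=L_z(t,\bar x(t),\dot{\bar x}(t)+u)-\bar L_z(t)\quad(z=t,x),\\
R(t)=\bar L_{\dot x\dot x}(t),\qquad P=\bar L_{x\dot x}(0),\qquad y(t)=\dot{\bar x}(t)-\dot{\bar x}(0).
\end{gather*}
It is classical \cite{Ces} that a strong local minimum is an extremal and satisfies the Weierstrass condition $E\ge0$, the Legendre condition $R\ge0$ and, between angular points, the Du Bois-Reymond equation
\begin{equation}\label{dbr}
\frac d{dt}\big(\bar L-\bar L_{\dot x}^T\dot{\bar x}\big)=\bar L_t .
\end{equation}

Suppose that both inequalities degenerate at $0$ for a vector $\eta\ne0$:
\begin{equation}\label{deg}
E(0,\eta)=\eta^TR(0)\eta=0 .
\end{equation}
Define
\[
D=\eta^T\big(\Delta\bar L_x(0,\eta)-P\eta\big),\qquad
E_1=\Delta\bar L_t(0,\eta)+\Delta\bar L_x^T(0,\eta)\dot{\bar x}(0)-\bar L_x^T(0)\eta,\qquad \kappa=D+E_1 .
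\]
If the extremal is $C^2$ to the right of $0$, put also $r=\eta^T\dot R(0)\eta$. In that case $\frac d{dt}E(0,\eta)=E_1+W'(\eta)^T\ddot{\bar x}(0)$, which equals $E_1$ when $W\ge0$. Mardanov, Melikov and Malik \cite[Theorem 3.3]{MMM} proved that a twice differentiable strong local minimum with property \eqref{deg} satisfies
\begin{equation}\label{old}
\kappa+\tfrac12\,r\ge0,
\end{equation}
and that $D=0$ if the point is interior and $\bar x$ is twice differentiable there from both sides. They use broken lines with two links, the ratio of whose lengths is tied to the size of the variation. In \cite[Remark 2.1]{MMM} they point out that other ties give other increment formulas. This leads to two questions. What is the best coefficient of $r$ in \eqref{old}? Can it be reached by variations that depend on a few numerical parameters?

Two ingredients of our necessary condition are old. Needle variations are combined with weak variations in the second order theories of Milyutin and Osmolovskii \cite{MO} and of Ioffe \cite{Iof}. Quadratic functionals with a singular end point were studied by Morse and Leighton \cite{ML} and by Leighton and Martin \cite{LM}, and the role of the integral of $1/R$ is familiar from that theory. The logarithmic cutoff used below is the one which shows that a point of the plane has zero capacity. Sufficient conditions for degenerate extremals, in the form of differential inequalities for an unknown matrix function, are given in \cite{MMM2}; see also \cite{Tag} for earlier work on a degenerate problem. We know of no earlier improvement of \eqref{old}, and of no earlier lower bounds of the kind proved here.

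The lower bounds concern the following class of extremals.

\begin{definition}\label{simple}
Let $t_0=0$. An extremal $\bar x$, of class $C^2$ near $0$, is \emph{simply degenerate} if for some $\eta\neq0$:

(A1) $W(\eta)=0$, $W(u)>0$ for $u\notin\{0,\eta\}$, and $\ker R(0)=\R\eta$;

(A2) $E_1>0$ and $r>0$;

(A3) $L(t,x,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly for $(t,x)$ near $(0,\bar x(0))$.
\end{definition}

By (A2), both degenerations disappear at first order in $t$. A \emph{variation on $[0,T]$} is a continuous, piecewise $C^1$ function $h:\R\to\R^n$ that vanishes outside $(0,T)$. We write $\Delta J(h)=J(\bar x+h)-J(\bar x)$.

\begin{definition}
A class $\cV$ of variations \emph{rejects} $\bar x$ if for all $T,\rho>0$ it contains a variation $h$ on $[0,T]$ with $\|h\|\le\rho$ and $\Delta J(h)<0$. It \emph{accepts} $\bar x$ if there are $T,\rho>0$ such that $\Delta J(h)>0$ for every nonzero $h\in\cV$ on $[0,T]$ with $\|h\|\le\rho$.
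\end{definition}

We show that the best coefficient in \eqref{old} is zero (Theorems \ref{nec} and \ref{suf}). More precisely, for simply degenerate extremals the following holds, with $H_d=1+\frac12+\dots+\frac1d$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
class $\cV$ & accepts $\bar x$ if & rejects $\bar x$ if\\ \hline
splines with $m+1$ pieces of degree $\le d$ & $\kappa+r/(2mH_d)>0$ & $\kappa+r/(2mH_d)<0$\\
a semialgebraic or globally subanalytic family & $\kappa+r/N(\cV)>0$ & \\
all variations & $\kappa>0$ & $\kappa<0$
\end{tabular}
\end{center}
Here $N(\cV)<\infty$ depends only on the family. The variations of \cite{MMM} have $m=d=1$. Thus \eqref{old} is the best inequality obtainable from them, however their parameters are tied, and no finite number of further parameters entering algebraically gives the sharp one.

The paper is arranged as follows. Section 2 contains an increment formula and a lower estimate for the increment under an arbitrary variation. Section 3 gives the necessary and the sufficient condition. Section 4 treats restricted classes of variations and the size of the decrease of $J$. The examples of Section 5 illustrate these results and show that the H\"older exponents of Section 3 are sharp.

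\section{Increment formula and lower estimates for the functional}

Let $\bar x$ be an extremal with $W\ge0$ that satisfies \eqref{deg}, and let $T$ be so small that $\bar x\in C^1[0,T]$. Choose a symmetric matrix $\Sigma$ with $\Sigma\eta=P\eta$. For a variation $h$ on $[0,T]$ we have $\int h^T\Sigma\dot h\,dt=0$. Together with the Euler equation this gives $\Delta J(h)=\int_0^T\cL(t,h,\dot h)\,dt$, where
\[
\cL(t,h,u)=L(t,\bar x+h,\dot{\bar x}+u)-\bar L-\bar L_x^Th-\bar L_{\dot x}^Tu-h^T\Sigma u .
\]
For bounded $h$ and $u$,
\begin{equation}\label{exp}
\cL(t,h,u)=E(t,u)+h^T\big(\Delta\bar L_x(t,u)-\Sigma u\big)+O(|h|^2).
\end{equation}

Let $\psi$ be a continuous, piecewise $C^1$ scalar function on $[0,\infty)$ with $\psi(0)=1$ and $\psi=0$ on $[\tau,\infty)$, where $\tau<T$. We use the variations
\begin{equation}\label{var}
h_\sigma(t)=g(t)\quad(0\le t\le\sigma),\qquad h_\sigma(t)=\psi(t-\sigma)g(\sigma)\quad(t\ge\sigma).
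\end{equation}

\begin{proposition}\label{inc}
Suppose that either (a) $\bar x\in C^2[0,T]$ and $g(t)=t\eta$, or (b) equation \eqref{dbr} holds and $g(t)=t\eta-\int_0^ty(s)\,ds$. Then
\[
\Delta J(h_\sigma)=\tfrac12\sigma^2\big(\kappa+\Omega(\psi)\big)+o(\sigma^2)\qquad(\sigma\to+0),
\]
where
\[
\Omega(\psi)=\int_0^\tau\eta^T\big[R\,\dot\psi^2+2(\bar L_{x\dot x}-P)\psi\dot\psi+\bar L_{xx}\psi^2\big]\eta\,dt .
\]
\end{proposition}

\begin{proof}
We have $E(t,\dot g(t))=E_1t+o(t)$. In case (a) this was noted in Section 1. In case (b) it follows from the Euler equation, \eqref{dbr} and the identity
\begin{equation}\label{frozen}
E(t,\eta-y(t))=L(t,\bar x(t),\dot{\bar x}(0)+\eta)-\bar L_{\dot x}^T(t)(\dot{\bar x}(0)+\eta)-\big(\bar L-\bar L_{\dot x}^T\dot{\bar x}\big)(t).
\end{equation}
Since $\dot g(t)\to\eta$, formula \eqref{exp} gives $\cL(t,g,\dot g)=\kappa t+o(t)$. So $[0,\sigma]$ contributes $\frac12\kappa\sigma^2+o(\sigma^2)$.

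For $t>\sigma$ we have $h_\sigma=\sigma\psi(t-\sigma)\eta+o(\sigma)$ and $\dot h_\sigma=\sigma\dot\psi(t-\sigma)\eta+o(\sigma)$ uniformly. The function $\cL$ and its gradient in $(h,u)$ vanish at $(h,u)=0$. By the Taylor formula, $[\sigma,\sigma+\tau]$ contributes $\frac12\sigma^2\Omega(\psi)+o(\sigma^2)$.
\end{proof}

If $\tau\to0$ while $\int|\dot\psi|\,dt$ stays bounded, then, uniformly in $\psi$,
\begin{equation}\label{Om}
\Omega(\psi)=\int_0^\tau\eta^TR(t)\eta\;\dot\psi^2\,dt+o(1).
\end{equation}

In the next two propositions $\bar x$ is simply degenerate and $|\eta|=1$. The latter is achieved by rescaling $x$, which does not change $\kappa$, $E_1$ or $r$. Given $\delta\in(0,\frac14)$ and a variation $h$ on $[0,T]$, put $u=\dot h$ and split $[0,T]$ into
\[
S=\{t:|u(t)|\le\delta\},\qquad A=\{t:|u(t)-\eta|\le\delta\},\qquad B=[0,T]\setminus(S\cup A).
\]
Let
\[
\sigma=\operatorname{meas}A,\qquad \Gamma=\int_St|u|^2dt,\qquad b=\int_B|u|\,dt .
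\]
Since $\int_0^Tu\,dt=0$,
\begin{equation}\label{close}
(1-\delta)\sigma\le\Big|\int_Su\,dt\Big|+b .
\end{equation}

\begin{proposition}\label{low}
Let $0<\ep<\min\{\frac14,E_1,r\}$. There are $\delta\in(0,\ep)$ and $c,\rho,T_0>0$ such that every variation $h$ on $[0,T]$ with $T\le T_0$ and $\|h\|\le\rho$ satisfies
\begin{equation}\label{main}
\Delta J(h)\ge\frac{\kappa-\ep}2\,\sigma^2+\frac{r-\ep}2\,\Gamma+(1-\ep)\int_SW(u)\,dt+c\,b .
\end{equation}
\end{proposition}

\begin{proof}
We take $\rho,T_0\le1$. Constants $C$ do not depend on $\ep,\delta,\rho,T,h$.

\emph{The set $S$.} Since $W$ is smooth and nonnegative, $|W'(u)|\le C\sqrt{W(u)}$ for $|u|\le1$. Also $W'(u)=R(0)u+O(|u|^2)$. By (A1), the component $u^\perp$ of $u$ orthogonal to $\eta$ therefore satisfies
\[
|u^\perp|\le C|R(0)u|\le C\big(\sqrt{W(u)}+|u|^2\big).
\]
We have $E(t,0)=0$ and $E_u(t,0)=0$, and $E_{uut}$ is continuous. Hence, as $(t,u)\to0$,
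\[
E(t,u)=W(u)+\tfrac t2u^T\dot R(0)u+o(t|u|^2),\qquad u^T\dot R(0)u\ge r|u|^2-C|u||u^\perp| .
\]
Moreover $\Delta\bar L_x(t,u)-\Sigma u=(P-\Sigma)u^\perp+O(t|u|+|u|^2)$. Substituting in \eqref{exp}, we get
\[
\cL\ge W+\big(\tfrac r2-o(1)\big)t|u|^2-C(t|u|+|h|)\sqrt W-C|h|\big(|u|^2+t|u|+|h|\big).
\]
By Young's inequality, for small $\delta$ and $T_0$,
\begin{equation}\label{onS}
\cL\ge(1-\ep)W+\big(\tfrac r2-\tfrac\ep4\big)t|u|^2-C|h||u|^2-C\ep^{-1}|h|^2\quad\text{on }S .
\end{equation}

\emph{The set $A$.} Let $s(t)=\operatorname{meas}(A\cap[0,t])$. Then $s(t)\le t$, $\int_As\,dt=\sigma^2/2$, and
\begin{equation}\label{hs}
|h(t)-s(t)\eta|\le\delta t+b .
\end{equation}
On $A$ we have $E(t,u)\ge(E_1-o(1))t$ as $\delta,T_0\to0$, because $W\ge0$ and $E_t$ is continuous. By \eqref{exp} and \eqref{hs}, for small $\delta,\rho,T_0$,
\begin{equation}\label{onA}
\cL\ge\big(E_1-\tfrac\ep2\big)t+Ds(t)-Cb\ge(\kappa-\ep)s(t)+\tfrac\ep2t-Cb\quad\text{on }A .
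\end{equation}

\emph{The remainders.} Put $G=\Gamma+\int_At\,dt$, so that $\sigma^2\le2G$. After integration, \eqref{onS} and \eqref{onA} give the first three terms of \eqref{main}, a surplus of at least $\ep G/4$, and three negative remainders. The remainder from \eqref{onA} is at most $CTb$ in size. For the first remainder in \eqref{onS}, use \eqref{hs} and split the integral of $\sigma|u|^2$ at $t=\sigma/\delta$:
\[
\int_S|h||u|^2dt\le\int_S(\sigma+\delta t+b)|u|^2dt\le\delta\sigma^2+2\delta\Gamma+Tb\le4\delta G+Tb .
\]
For the second, $h(T)=0$ and the Cauchy inequality give $|h(t)|\le(4G\ln(T/t))^{1/2}+b$. Multiplying by $|h(t)|\le1$, we get $|h(t)|^2\le4G\ln(T/t)+2b$, and so
\[
\int_0^T|h|^2dt\le T(4G+2b).
\]
Fix $\delta$ and then $T_0$ so small that the surplus absorbs the terms containing $G$. What is left is at most $C\ep^{-1}Tb$.

\emph{The set $B$.} By (A3), $\cL\ge|u|$ for large $|u|$ and small $t,h$. For bounded $u$ with $|u|\ge\delta$ and $|u-\eta|\ge\delta$, the function $\cL(0,0,u)=W(u)$ has a positive lower bound. So, after decreasing $\rho$ and $T_0$, there is $c>0$ with $\cL\ge2c|u|$ on $B$. A last decrease of $T_0$ ensures $C\ep^{-1}T_0\le c$, and \eqref{main} follows.
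\end{proof}

\begin{proposition}\label{crit}
Let $\cV$ be a class of variations and $N>0$, $C_1\ge0$. Suppose that for all $\delta\in(0,\frac14)$ and $T\le1$, every $h\in\cV$ on $[0,T]$ with $\sigma>0$ satisfies
\begin{equation}\label{cap}
\Big|\int_Su\,dt\Big|\le\sqrt{N(\Gamma+Tb)}+C_1b .
\end{equation}
If $\kappa+r/N>0$, then $\cV$ accepts $\bar x$.
\end{proposition}

\begin{proof}
Choose $\ep$ in Proposition \ref{low} so that $\kappa-\ep+(r-\ep)(1-2\ep)/N>0$. If $\sigma=0$ and $h\ne0$, then $\Gamma+b>0$, and \eqref{main} gives $\Delta J(h)>0$.

Let $\sigma>0$. Multiply \eqref{close} by $2\sigma\le2T$, and use \eqref{cap} and $2\sigma\sqrt X\le\sigma^2+X$. This gives
\[
N\Gamma\ge(1-2\ep)\sigma^2-(N+2C_1+2)Tb .
\]
Substitute this in \eqref{main}. The coefficient of $\sigma^2$ is positive, and so is that of $b$ if $T$ is small.
\end{proof}

The last two propositions supply the exact constants.

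\begin{proposition}\label{harm}
Every real polynomial $p$ of degree at most $d-1$ satisfies
\[
\Big(\int_0^1p\,dt\Big)^2\le2H_d\int_0^1tp^2\,dt .
\]
There is such a polynomial $\pi$ with $\int_0^1\pi\,dt=\int_0^1t\pi^2dt=2H_d$.
\end{proposition}

\begin{proof}
Let $\ell_j$ be the Legendre polynomials on $[0,1]$ with $\ell_j(0)=1$. Then $\int_0^1\ell_j^2dt=1/(2j+1)$, and the leading coefficient of $\ell_j$ is $(-1)^j\binom{2j}j$. The polynomials $\pi_j=(\ell_{j-1}-\ell_j)/t$ have degree $j-1$ and are orthogonal for $\langle f,g\rangle=\int_0^1tfg\,dt$. Comparing leading coefficients,
\[
\langle\pi_j,\pi_j\rangle=\int_0^1\ell_{j-1}\pi_j\,dt=\binom{2j}j\binom{2j-2}{j-1}^{-1}\frac1{2j-1}=\frac2j .
\]
So $\pi=\pi_1+\dots+\pi_d=(1-\ell_d)/t$ has $\langle\pi,\pi\rangle=2H_d$. Since $\int_0^1\ell_dp\,dt=0$, we also have $\langle\pi,p\rangle=\int_0^1p\,dt$. Now apply the Cauchy inequality.
\end{proof}

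\begin{proposition}\label{model}
For $k,r,a>0$ the functional
\[
\Phi(w)=\int_0^1\Big(\frac r2tw^2+aw^4\Big)dt-\frac k2\Big(\int_0^1w\,dt\Big)^2
\]
attains its minimum over $L^4(0,1)$ at a positive continuous function on $[0,1]$. The minimum equals
\begin{equation}\label{mu}
\mu(k,r,a)=-\frac{r^2}{48a}\,\frac{q(2+q)}{(1-q)^2},\qquad\text{where } q\in(0,1)\text{ solves }\ \ln\frac1q+2(1-q)=\frac{3r}k .
\end{equation}
\end{proposition}

\begin{proof}
The functional is coercive and weakly lower semicontinuous, so a minimizer $w$ exists. For small $\nu>0$, $\Phi$ is negative at small multiples of $1/(t+\nu)$. Hence $w\ne0$. The Euler equation is
\[
rtw+4aw^3=\lambda,\qquad \lambda=k\int_0^1w\,dt .
\]
Thus $\lambda\ne0$, and after a change of sign $\lambda>0$. Then $w$ is positive, smooth and decreasing.

The variable $z=4aw^3/\lambda$ decreases from $1$ to some $q\in(0,1)$. Differentiating $t=\lambda(1-z)/(rw)$ gives
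\[
w\,dt=-\frac\lambda{3r}(1+2z)\frac{dz}z .
\]
Integrating and using $\int w\,dt=\lambda/k$, we obtain the equation for $q$. Its left side is strictly decreasing, so $q$ is unique and depends continuously on $r/k$. At $t=1$ we have $rw=\lambda(1-q)$ and $4aw^3=\lambda q$, whence $\lambda^2=r^3q/(4a(1-q)^3)$. Finally, multiplying the Euler equation by $w$ and integrating,
\[
\Phi(w)=-a\int_0^1w^4dt=-\frac{\lambda^2}{12r}\int_q^1(1+2z)\,dz=-\frac{\lambda^2}{12r}(1-q)(2+q).\qedhere
\]
\end{proof}

\section{Conditions for a minimum under simultaneous degeneration at a point}

The first theorem does not assume simple degeneration.

\begin{theorem}\label{nec}
Let $\bar x$ be a strong local minimum in problem \eqref{prob} that satisfies \eqref{deg}. Then:

(i) $\kappa\ge0$, provided that (with $1/0=\infty$)
\begin{equation}\label{div}
\int_0^\tau\frac{dt}{\eta^TR(t)\eta}=\infty\quad\text{for all small }\tau>0;
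\end{equation}

(ii) condition \eqref{div} holds if, as $t\to+0$,
\begin{equation}\label{hol}
y(t)=O(|t|^{1/2}),\qquad\text{or}\qquad n=1\ \text{ and }\ y(t)=o(|t|^{1/3});
\end{equation}

(iii) if $0\in(t_0,t_1)$ and \eqref{hol} holds as $t\to0$ from both sides, then $D=0$.
\end{theorem}

\begin{proof}
(i) Put $\varrho=\eta^TR\eta\ge0$. For $\nu>0$ let $I_\nu=\int_0^\tau(\varrho+\nu)^{-1}dt$, and take $\dot\psi=-I_\nu^{-1}(\varrho+\nu)^{-1}$ on $[0,\tau]$. Then $\int|\dot\psi|\,dt=1$ and $\int\varrho\dot\psi^2dt\le1/I_\nu$. Proposition \ref{inc}(b) gives $\kappa+\Omega(\psi)\ge0$. By \eqref{div}, $I_\nu\to\infty$ as $\nu\to0$. Letting $\nu\to0$ and then $\tau\to0$ in \eqref{Om}, we get $\kappa\ge0$.

(ii) We show that $\varrho(t)=O(t)$. Note that $R(t)=W''(y(t))+O(t)$. Let $M(t)=\max_{[0,t]}|y|$. By the Euler equation,
\begin{equation}\label{Wp}
W'(y(t))=\int_0^t\Big[\bar L_x(s)-\frac d{ds}L_{\dot x}\big(s,\bar x(s),\dot{\bar x}(t)\big)\Big]ds=Ft+O\big(t^2+tM(t)\big)
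\end{equation}
with a constant vector $F$. Since $W'(y)=R(0)y+O(|y|^2)$, the component of $y(t)$ orthogonal to $\ker R(0)$ is $O(t+|y(t)|^2)$.

As $W\ge0$, we have $\eta\in\ker R(0)$, and the cubic form of $W$ at $0$ vanishes on $\ker R(0)$. By polarization, so does the trilinear form $W'''(0)$. Therefore
\[
\varrho(t)=W'''(0)[\eta,\eta,y(t)]+O(t+|y(t)|^2)=O(t+|y(t)|^2).
\]
This settles the first case of \eqref{hol}.

In the second case $W'(y(t))=O(|y(t)|^3)=o(t)$, so $F=0$. If $W^{(4)}(0)=0$, then $\varrho=O(t+|y|^3)=O(t)$. Otherwise $|W'(y)|\ge c|y|^3$ near $0$, and \eqref{Wp} gives $M^3\le Ct(t+M)$. Hence $M=O(t^{1/2})$, and the first case applies.

(iii) Replace $L(t,x,v)$, $\bar x(t)$, $\eta$ by $L(-t,x,-v)$, $\bar x(-t)$, $-\eta$. This changes the signs of $D$ and $E_1$. So (i) and (ii), applied to both problems, give $\kappa=0$. The function \eqref{frozen} is nonnegative on both sides of $0$, vanishes at $0$ and has derivative $E_1$ there. Hence $E_1=0$ and $D=0$.
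\end{proof}

Part (i) strengthens \eqref{old}, since $r\ge0$. Part (iii) is the equality type condition of \cite{MMM} without a second derivative of $\bar x$. Both conclusions can fail without \eqref{hol}; see Examples \ref{ex2} and \ref{ex3}. We now show that $\kappa\ge0$ leaves no gap apart from the case of equality.

\begin{theorem}\label{suf}
Let $\bar x$ be simply degenerate, and consider the problem on $[0,T]$ with end values $\bar x(0)$, $\bar x(T)$. Then:

(i) if $\kappa>0$, then $\bar x$ is a strict strong local minimum for all small $T$;

(ii) if $\kappa<0$, then $\bar x$ is not a strong local minimum for any $T$.
\end{theorem}

\begin{proof}
For (i), take $\ep<\kappa$ in \eqref{main}. All terms on the right are nonnegative, and they all vanish only if $\dot h=0$ almost everywhere. Part (ii) follows from Theorem \ref{nec}, since $y(t)=O(t)$.
\end{proof}

\section{Conditions obtainable from restricted classes of variations}

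For $m,d\ge1$, let $\mathcal S_{m,d}$ consist of the variations that are polynomials of degree at most $d$ on each of at most $m+1$ non-overlapping intervals, called pieces, and have zero derivative outside them. The pieces and the vector coefficients are arbitrary.

\begin{theorem}\label{spl}
Let $\bar x$ be simply degenerate. Then:

(i) if $\kappa+\dfrac r{2mH_d}<0$, then $\mathcal S_{m,d}$ rejects $\bar x$;

(ii) if $\kappa+\dfrac r{2mH_d}>0$, then $\mathcal S_{m,d}$ accepts $\bar x$.
\end{theorem}

\begin{proof}
(i) For small $\tau$ take the nodes $\tau_0=0$ and $\tau_j=\tau^{m+1-j}$, $1\le j\le m$. Put $l_j=\tau_j-\tau_{j-1}$. With $\pi$ from Proposition \ref{harm}, define
\[
\dot\psi(t)=-\frac1{2mH_dl_j}\,\pi\Big(\frac{t-\tau_{j-1}}{l_j}\Big),\qquad \tau_{j-1}<t<\tau_j .
\]
Then $\psi$ drops by $1/m$ on each of these intervals, and $\int|\dot\psi|\,dt$ does not depend on $\tau$. As $\tau\to0$,
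\[
\int_0^\tau t\dot\psi^2dt=\frac1{4m^2H_d^2}\sum_{j=1}^m\Big(2H_d+\frac{\tau_{j-1}}{l_j}\int_0^1\pi^2dt\Big)\longrightarrow\frac1{2mH_d}.
\]
Since $\eta^TR(t)\eta=(r+o(1))t$, formula \eqref{Om} gives $\kappa+\Omega(\psi)<0$ for small $\tau$. The variations \eqref{var} with $g(t)=t\eta$ lie in $\mathcal S_{m,d}$, and Proposition \ref{inc}(a) applies.

(ii) Normalize $|\eta|=1$. We verify \eqref{cap} with $N=2mH_d$ and $C_1=32d^2$. We may assume that the pieces lie in $[0,T]$. Call a piece $K$ \emph{flat} if $\max_K|u|\le\frac12$. A flat piece does not meet $A$, so if $\sigma>0$ there are at most $m$ flat pieces.

Proposition \ref{harm}, rescaled to $K$ and applied to each coordinate, gives
\[
\Big|\int_Ku\,dt\Big|^2\le2H_d\int_K(t-\min K)|u|^2dt\le2H_d\int_Kt|u|^2dt .
\]
The sum of the last integrals over the flat pieces is at most $\Gamma+Tb$. Hence
\begin{equation}\label{flat}
\sum_{K\text{ flat}}\Big|\int_{S\cap K}u\,dt\Big|\le\sqrt{2mH_d(\Gamma+Tb)}+\sum_{K\text{ flat}}\int_{B\cap K}|u|\,dt .
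\end{equation}

Now let $K$ be a piece of length $l$ that meets $S$ and is not flat. Put $M=\max_K|u|>\frac12$. Markov's inequality gives $|\dot u|\le2d^2M/l$ on $K$, and $|u|$ takes every value in $[\frac14,M]$ there. If $M\le4$, then $\frac14<|u|<\frac12$ on a subset of $K$ of measure at least $l/(32d^2)$. If $M>4$, then $|u|>M/2$ on a subset of measure at least $l/(4d^2)$. In both cases this subset lies in $B$, so
\[
\int_{S\cap K}|u|\,dt\le\frac l4\le32d^2\int_{B\cap K}|u|\,dt .
\]
Adding these inequalities to \eqref{flat} proves \eqref{cap}. Proposition \ref{crit} completes the proof.
\end{proof}

We pass to general families with finitely many parameters. A family of variations $\{h_p:p\in\Pi\}$, $\Pi\subset\R^l$, is \emph{definable} in an o-minimal expansion of the real field if the map $(p,t)\mapsto h_p(t)$ is. The structure is \emph{polynomially bounded} if every definable function $\R\to\R$ is $O(x^j)$ at $+\infty$ for some $j$. We use three known facts.
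\begin{itemize}
\item The semialgebraic sets, and also the globally subanalytic sets, form polynomially bounded o-minimal structures \cite{DM}.
\item In a definable family of sets, the number of connected components is bounded \cite{DM}.
\item An o-minimal expansion of the real field either is polynomially bounded or defines the exponential function on $\R$ (Miller \cite{Mil}).
\end{itemize}

\begin{theorem}\label{omin}
Fix the dimension $n$. Then:

(i) for every family $\cV$ definable in a polynomially bounded o-minimal structure there is $N=N(\cV)\in(0,\infty)$ such that $\cV$ accepts every simply degenerate extremal, of any integrand, with $\kappa+r/N>0$;

(ii) an o-minimal expansion of the real field defines a family that rejects all simply degenerate extremals with $\kappa<0$ if and only if it defines the exponential function.
\end{theorem}

\begin{proof}
(i) We may add to $\cV$ all scalar multiples of its members, so that the normalization $|\eta|=1$ does not affect it. We claim that there is $C$ such that
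\begin{equation}\label{nolog}
|h_p(t'')-h_p(t')|^2\le C\int_{t'}^{t''}t|\dot h_p|^2dt\qquad\text{for all }p\in\Pi,\quad0\le t'<t''\le1 .
\end{equation}
Consider the triples $(p,t',t'')$ for which the left side is nonzero. For each of them put
\[
f(t)=h_p\big(\min\{t'',\max\{t',t\}\}\big)-h_p(t'),\qquad0\le t\le1,
\]
\[
M=|f(1)|,\qquad\omega=\max_{0\le t\le1}|f(t)-f(t/2)|,\qquad s=\min\{t:|f(t)|=M/2\}\in(0,1).
\]
The last three quantities are definable functions of the triple. For $j=\lceil\log_2(1/s)\rceil$ we have $|f(2^{-j})|\le M/2$. Summing over dyadic intervals gives
\[
M/2\le j\omega\le\omega\big(1+\log_2(1/s)\big).
\]
If $M/\omega$ were unbounded, then $\Xi(x)=\inf\{1/s:M\ge x\omega\}$, with the infimum taken over triples, would be a finite definable function with $\Xi(x)\ge2^{x/2-1}$. This contradicts polynomial boundedness. So $M/\omega$ is bounded. By the Cauchy inequality, $\omega^2\le\ln2\int_{t'}^{t''}t|\dot h_p|^2dt$, and \eqref{nolog} follows.

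The sets $S$ form a definable family with parameters $(p,\delta,T)$. So they have at most $k$ components, for some $k\ge1$. Apply \eqref{nolog} to each component and sum. This gives $|\int_Su\,dt|^2\le kC\Gamma$, and Proposition \ref{crit} applies with $N=kC$.

(ii) Suppose that the exponential is not definable. By Miller's theorem, (i) applies to every definable family. Example \ref{ex1} provides, for every $n$ and $N$, a simply degenerate extremal with $-r/N<\kappa<0$. The family does not reject it.

Conversely, if the exponential is definable, then so is the family \eqref{var} with parameters $(\eta,\sigma,\tau)$, where
\[
g(t)=t\eta,\qquad\psi(t)=1-\frac{\ln(1+t/\tau^2)}{\ln(1+1/\tau)}\quad(0\le t\le\tau).
\]
Here $\psi$ is monotone and $\int_0^\tau t\dot\psi^2dt\le1/\ln(1+1/\tau)$. So $\Omega(\psi)\to0$ as $\tau\to0$, by \eqref{Om}. By Proposition \ref{inc}(a), this family rejects $\bar x$ whenever $\kappa<0$.
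\end{proof}

The next theorem bounds what any variation, from any class, can gain.

\begin{theorem}\label{loss}
Let $n=1$ and let $\bar x$ be simply degenerate, with $\kappa<0$ and $a=\frac1{24}\eta^4\bar L_{\dot x\dot x\dot x\dot x}(0)>0$. For a sufficiently small fixed $\rho>0$, let $\Delta(T)$ be the infimum of $\Delta J(h)$ over all variations on $[0,T]$ with $\|h\|\le\rho$. Then
\[
\lim_{T\to+0}T^{-3}\Delta(T)=\mu(|\kappa|,r,a),
\]
with $\mu$ given by \eqref{mu}. As $|\kappa|/r\to0$, this limit is asymptotic to $-\dfrac{r^2}{24a}\exp\Big(2-\dfrac{3r}{|\kappa|}\Big)$.
\end{theorem}

\begin{proof}
Rescale so that $\eta=1$, and put $k=|\kappa|$. Then $W(u)=au^4+O(|u|^5)$ and $\Sigma=P$.

\emph{Lower bound.} Let $\rho$ be admissible in Proposition \ref{low} for one fixed value of $\ep$. Only variations with $\Delta J(h)\le0$ matter. For them \eqref{main} gives $b=O(T^2)$, so $\|h\|\le2T+b=O(T)$. Hence, for any other $\ep$, Proposition \ref{low} applies to them once $T$ is small.

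As in the proof of Proposition \ref{crit}, inequality \eqref{close} gives
\[
(1-2\ep)\sigma^2\le\Big(\int_S|u|\,dt\Big)^2+2Tb .
\]
Define $w$ on $[0,1]$ by $|u(t)|\mathbf 1_S(t)=\sqrt T\,w(t/T)$. For small $T$, \eqref{main} and Proposition \ref{model} yield
\[
\Delta J(h)\ge T^3\mu\Big(\frac{k+\ep}{1-2\ep},\ r-\ep,\ (1-\ep)(a-C\ep)\Big).
\]
Let $T\to0$ and then $\ep\to0$.

\emph{Upper bound.} Let $w$ be the minimizer in Proposition \ref{model}, and put $w_T(t)=\sqrt T\,w(t/T)$. Define $\sigma\in(0,T)$ by $\sigma=\int_\sigma^Tw_T\,dt$. Then $\sigma=T^{3/2}(\int_0^1w\,dt+o(1))$. Take $\dot h=1$ on $(0,\sigma)$ and $\dot h=-w_T$ on $(\sigma,T)$. This is a variation with $\|h\|=\sigma$.

The first interval contributes $-\frac k2\sigma^2+o(\sigma^2)$, as in Proposition \ref{inc}. On the second, $h=O(T^{3/2})$ and $u=O(T^{1/2})$, so \eqref{exp} gives $\cL=au^4+\frac r2tu^2+o(T^2)$. Hence $\Delta J(h)=T^3\Phi(w)+o(T^3)$.

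The last assertion follows from $q=\exp(2-2q-3r/k)$.
\end{proof}

\section{Discussion and examples}

All the phenomena of Section 4 already occur for one family of scalar sextic polynomials.

\begin{example}\label{ex1}
Consider
\[
\int_0^1\Big[\dot x^4(\dot x-1)^2+\big(t-(1+\beta)x\big)\dot x^2\Big]dt\to\min,\qquad x(0)=x(1)=0,
\]
and the extremal $\bar x=0$. Here $E(t,u)=u^4(u-1)^2+tu^2$ and $R(t)=2t$. The extremal is simply degenerate, with
\[
\eta=1,\qquad E_1=1,\qquad D=-1-\beta,\qquad\kappa=-\beta,\qquad r=2,\qquad a=1 .
\]
Adding $\dot x_2^2+\dots+\dot x_n^2$ to the integrand gives an example with the same $\kappa$ and $r$ in any dimension.

Let $0<\beta<1$. Then $\bar x$ is a weak local minimum, because the integrand is nonnegative along admissible functions with $|\dot x|\le1/(1+\beta)$. The only zero of $E$ with $u\ne0$ is $(t,u)=(0,1)$, we have $\bar L_{\dot x\dot x\dot x}=0$, and \eqref{old} holds strictly. So none of the theorems of \cite{MMM} excludes $\bar x$. By Theorem \ref{nec}, it is not a strong local minimum.

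The class $\mathcal S_{m,d}$ rejects $\bar x$ if $mH_d>1/\beta$ and accepts it if $mH_d<1/\beta$. For instance, let $\beta=1/100$. Then $\bar x$ is accepted by all broken lines with at most $100$ links. It is also accepted by all splines with two pieces of degree at most $10^{42}$. By Theorem \ref{loss}, for small $T$ no variation on $[0,T]$ of small uniform norm lowers $J$ by as much as $10^{-260}\,T^3$.
\end{example}

In the next two examples a strict strong local minimum of a polynomial problem satisfies \eqref{deg} at an interior point where it is $C^1$, and $D>0$. As in the proof of Theorem \ref{nec}(iii), $E_1=0$ at such a point. So the equality $D=0$ fails, and after reversal of time the inequality $\kappa\ge0$ fails too.

\begin{example}\label{ex2}
\emph{For $n=1$, the condition $o(|t|^{1/3})$ in \eqref{hol} cannot be replaced by $O(|t|^{1/3})$.} Let $\phi(v)=2v^3-5v^2+4v$, and on $[-T,T]$ take
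\[
L(t,x,v)=v^4(v-1)^2-t\phi(v)+(t+x)(v^3-t)^2,\qquad\bar x(t)=\tfrac34|t|^{4/3}.
\]
Then $\dot{\bar x}(t)=s:=t^{1/3}$ is $\frac13$-H\"older. We have $W(u)=u^4(u-1)^2$ and $L_x=(v^3-t)^2$. So \eqref{deg} holds with $\eta=1$, and $D=1$.

Let $x=\bar x+h$ with $h(\pm T)=0$, and put $v=\dot x$. Let $T\le4^{-3}$ and $\|h\|$ be small. Since $(v^4(v-1)^2)'=v^3\phi'(v)$,
\[
L(t,x,v)-\bar L(t)=\int_s^v(z^3-s^3)\phi'(z)\,dz+(t+x)(v^3-s^3)^2 .
\]
First let $-2\le v\le\frac12$. As $\phi'\ge\frac12$ on $(-\infty,\frac12]$, the integral is at least
\[
\tfrac18(v-s)^2(v^2+2vs+3s^2)\ge\tfrac1{16}(v-s)^2(v^2+s^2).
\]
Also $(v^3-s^3)^2\le C(v-s)^2(v^2+s^2)$. Hence
\begin{equation}\label{e21}
L-\bar L\ge\tfrac1{32}|t|^{2/3}\dot h^2 .
\end{equation}
For $|v|\ge2$ we have $L-\bar L\ge v^6/8$, and \eqref{e21} holds again.

Now let $\frac12<v<2$. Since $v^6-\phi(v)$ vanishes at $v=1$ and $x\ge-|h|$,
\[
L\ge\tfrac1{16}(v-1)^2-C|t||v-1|-Ct^2-C|h|\ge-C's^6-C|h| .
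\]
But $\bar L=-3s^4+3s^5-s^6$, so $L-\bar L\ge-C|h|$ for small $T$.

Put $V=\frac12\int|\dot h|\,dt$. This is the integral of the positive part of $\dot h$, and also of its negative part, and $\|h\|\le V$. Where $\frac12<v<2$ we have $\dot h\ge\frac14$. So this set has measure at most $4V$, and \eqref{e21} holds wherever $\dot h<0$. By the Cauchy inequality and $\int_{-T}^T|t|^{-2/3}dt=6T^{1/3}$,
\[
J(x)-J(\bar x)\ge\Big(\frac1{192\,T^{1/3}}-4C\Big)V^2 .
\]
For small $T$, therefore, $\bar x$ is a strict strong local minimum.
\end{example}

\begin{example}\label{ex3}
\emph{No exponent below $\frac12$ in \eqref{hol} is valid in all dimensions.} Let $k\ge2$, $n=k+1$ and $x=(x_0,\dots,x_k)$. Write $u=\dot x_0$ and $v_j=\dot x_j$. Put
\[
\Psi=(v_1v_2-t)^2+\sum_{j=2}^{k-1}(v_1v_{j+1}-v_j^2)^2+(v_k^2-v_1^3)^2,\qquad\alpha=\frac{2^{k-1}}{2^k+1},
\]
\[
L_0=u^4(u-1)^2+v_1^2u^2+\Psi,\qquad L=L_0+\beta x_0u^2,
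\]
with $\beta>0$ chosen below. For $t\ne0$ the function $\Psi$ has exactly one zero:
\[
v_1=|t|^\alpha,\qquad v_j=t^{2^{j-2}}v_1^{\,1-2^{j-1}}\quad(2\le j\le k).
\]
Here $|v_j|=|t|^{\alpha+2^{j-2}(1-2\alpha)}$. Let $\bar x_0=0$, and let $\bar x_j$ be the primitive of this $v_j$ that vanishes at $0$. Then $\dot{\bar x}$ is $\alpha$-H\"older and $J(\bar x)=0$. Condition \eqref{deg} holds with $\eta=(1,0,\dots,0)^T$, and $D=\beta$. We prove minimality on a short interval $[-T,T]$.

First we show that a small value of $\Psi$ forces $v_1$ to be large. For $t\neq0$ and arbitrary $v$ put
\[
Y_j=|v_j||t|^{-1/2},\qquad z=\max\{1,Y_1\},\qquad\chi=\sqrt\Psi/|t| .
\]
The squares in $\Psi$ give
\[
zY_2\ge1-\chi,\qquad zY_{j+1}\ge Y_j^2-\chi\quad(2\le j<k),\qquad|t|^{1/2}z^3\ge Y_k^2-\chi .
\]
Let $m_j=2^{j-1}-1$, $c_2=\frac12$, $c_{j+1}=c_j^2/2$ and $c=c_{k+1}$. If $\chi\le cz^{-2m_k}$, induction gives $Y_j\ge c_jz^{-m_j}$ for $2\le j\le k$. The last inequality then gives $|t|^{1/2}z^{2^k+1}\ge c$, so $z\ge c|t|^{\alpha-1/2}$. Fix $T\le1$ with $cT^{\alpha-1/2}>1$.

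Let $0<\tau<|t|\le T$ and $\Psi<c^2\tau^2$. Then either $z^{2m_k}>|t|/\tau$ or $\chi\le cz^{-2m_k}$. In both cases $z>1$, so $z=Y_1$ and
\begin{equation}\label{e31}
v_1^2\ge w_\tau(t):=\min\big\{|t|(|t|/\tau)^{1/m_k},\ c^2|t|^{2\alpha}\big\}.
\end{equation}
Since $2\alpha<1$, the integral of $1/w_\tau$ over $\tau<|t|\le T$ is bounded independently of $\tau$.

Given $\lambda>0$, choose $\tau$ with $c^2\tau^2=\lambda^{4/3}$. Use $u^4\ge\lambda|u|-\lambda^{4/3}$ if $|t|\le\tau$ or $\Psi\ge c^2\tau^2$, and use \eqref{e31} otherwise. This gives
\[
u^4+v_1^2u^2+\Psi\ge\lambda|u|-\omega(t),\qquad
\omega(t)=\begin{cases}\lambda^{4/3},&|t|\le\tau,\\ \lambda^2/(4w_\tau(t)),&|t|>\tau.\end{cases}
\]
Here $\int_{-T}^T\omega\,dt\le C_0\lambda^2$, with $C_0$ depending only on $k$.

Let $x$ have the same end values as $\bar x$, and put $V=\frac12\int|u|\,dt\ge\|x_0\|$. Where $u<0$ we have $u^4(u-1)^2\ge u^4$. Integrating over this set gives $\int L_0\,dt\ge\lambda V-C_0\lambda^2$ for every $\lambda>0$. Hence $V^2\le4C_0\int L_0\,dt$.

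Suppose that $\beta\|x_0\|\le1$. Considering $|u|\le2$ and $|u|>2$ separately, we get $\beta|x_0|u^2\le\frac12L_0+2\beta|x_0||u|$. With $\beta=1/(64C_0)$,
\[
J(x)\ge\tfrac12\int L_0\,dt-4\beta V^2\ge\tfrac14\int L_0\,dt .
\]
The last integral vanishes only if $V=0$ and $\Psi=0$ almost everywhere, that is, only for $x=\bar x$. So $\bar x$ is a strict strong local minimum. Since $\alpha\to\frac12$ as $k\to\infty$, the claim follows.
\end{example}

For $k=2$ the last example has $\alpha=\frac25$, so the scalar threshold $\frac13$ is already exceeded in dimension three. We have not determined the exact threshold for any fixed $n\ge2$. For $n\ge3$ it lies between $2^{n-2}/(2^{n-1}+1)$ and $\frac12$. We have also left aside the borderline cases $\kappa=0$ and $\kappa+r/(2mH_d)=0$, and the other degeneration studied in \cite{MMM}, in which the Weierstrass function vanishes on two oppositely directed vectors.

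\begin{thebibliography}{99}

\bibitem{Ces} L. Cesari, \emph{Optimization -- Theory and Applications}, Springer, New York, 1983.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{Iof} A. D. Ioffe, Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647.

\bibitem{LM} W. Leighton, A. D. Martin, Quadratic functionals with a singular end point, \emph{Trans. Amer. Math. Soc.} 78 (1955), 98--128.

\bibitem{MMM} M. J. Mardanov, T. K. Melikov, S. T. Malik (Melik), Necessary conditions for a minimum in classical calculus of variation problems in the presence of various degenerations, arXiv:2107.12010; see also \emph{J. Comput. Appl. Math.} 418 (2023), 114668. Statement numbers refer to the arXiv version.

\bibitem{MMM2} M. J. Mardanov, T. K. Melikov, S. T. Malik, On sufficient conditions in the classical problem of the calculus of variations, arXiv:2512.21918.

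\bibitem{Mil} C. Miller, Exponentiation is hard to avoid, \emph{Proc. Amer. Math. Soc.} 122 (1994), 257--259.

\bibitem{MO} A. A. Milyutin, N. P. Osmolovskii, \emph{Calculus of Variations and Optimal Control}, Transl. Math. Monogr. 180, Amer. Math. Soc., Providence, 1998.

\bibitem{ML} M. Morse, W. Leighton, Singular quadratic functionals, \emph{Trans. Amer. Math. Soc.} 40 (1936), 252--286.

\bibitem{Tag} M. G. Tagiev, A necessary and sufficient condition for a strong extremum in a degenerate problem of the calculus of variations, \emph{Russian Math. Surveys} 34:4 (1979), 187--188.

\end{thebibliography}

\end{document}
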